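\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\title{SingBoost without the Corr-min condition:\\ exact conditions for consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SingBoost is a variant of $L_2$-Boosting in which every $M$-th column is selected by an arbitrary target loss. Its consistency theorems, due to Werner and Ruckdeschel, assume a Corr-min condition on the random path of the algorithm, which can fail for the ranking loss that motivated the method. We remove this condition for all target losses, all $M\ge2$ and all step sizes, and we determine when the algorithm is consistent. For $p_n\ge n$ columns and coefficient vectors of $l_1$-norm at most $B_n\ge1$, uniform prediction consistency holds if and only if the number of iterations satisfies $B_n^2\ll m_n\ll n/\ln(ep_n/n)$. If only a share $\delta_n$ of the iterations is selected by the squared loss, then it holds for all target losses if and only if, in addition, $\sqrt{\delta_n}\ln(m_n/B_n^2)\to\infty$. We also obtain polynomial rates, estimation consistency under random design with two error moments and growing $l_1$-norms, and consistency for the hard continuous ranking problem.
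\end{abstract}

\section{Introduction}

When cases have to be inspected in order of priority, a model is judged by how well it ranks them. The corresponding loss is piecewise constant and offers no gradient to follow. For such losses, Werner and Ruckdeschel \cite{WR} proposed SingBoost. The algorithm keeps the least squares baselearners of $L_2$-Boosting, but in every $M$-th iteration, called singular, it lets the target loss $\tilde L$ decide between them.

The main results of \cite{WR}, Theorems 6.1 and 6.4, carry the consistency theorems for $L_2$-Boosting (\cite[Thm.~1]{B06}, \cite[Thm.~12.2]{BG}) over to SingBoost. They assume the Corr-min condition, by which every selected column attains a fixed fraction of the largest available correlation. This restricts exactly the freedom that singular iterations are meant to provide. Is the algorithm still consistent if nothing is known about the choices of $\tilde L$?

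We show that it is. A weakly correlated column receives a small coefficient, and the harm done by all such steps can be charged to the remaining iterations. If these have share $\delta$, the error decays polynomially with an exponent of order $\sqrt\delta$, and this order cannot be improved. Together with matching bounds for the effect of the noise, this gives necessary and sufficient conditions for uniform prediction consistency. The admissible number of iterations rises from $o(\sqrt{n/\ln p_n})$ to $o(n/\ln(ep_n/n))$. For bounded $l_1$-norm and $n\le p_n\le\exp(n^{1-\xi})$, the critical share of $L_2$-iterations is $1/\ln^2n$, so almost all iterations may be left to the target loss.

Section \ref{prelim} fixes the notation and reviews earlier work. Section \ref{pathsec} states a deterministic inequality that holds for arbitrary singular iterations. Section \ref{asysec} contains the consistency theorems and their converse. After an outlook and a conclusion, all proofs are given in Section \ref{proofs}.

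\section{Preliminaries}\label{prelim}

The data consist of a matrix $X\in\R^{n\times p}$, with rows $X_i$ and columns $X_{\cdot,j}$, and of $Y\in\R^n$. On $\R^n$ we use $\ip uv:=n^{-1}\sum_iu_iv_i$ and the associated norm $\|\cdot\|$, and we set $g_j:=X_{\cdot,j}/\|X_{\cdot,j}\|$. A linear function of the regressors and the vector of its values on the sample are denoted by the same symbol. The step size $\kappa\in\,]0,1]$ is fixed.

\subsection{Boosting with singular iterations}

Starting from $\hat f_0=0$, the fits $\hat f_k=X\hat\beta^{(k)}$ and the residuals $r_k:=Y-\hat f_k$ are given by
\begin{equation}\label{scheme}
\hat f_k=\hat f_{k-1}+\kappa\rho_kg_{j_k},\qquad \rho_k:=\ip{r_{k-1}}{g_{j_k}}.
\end{equation}
In an \textbf{$L_2$-iteration}, $j_k$ maximizes $|\ip{r_{k-1}}{g_j}|$. In a \textbf{singular iteration}, it minimizes
\[
\tilde L\big(Y,\hat f_{k-1}+\kappa\ip{r_{k-1}}{g_j}g_j\big),
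\]
where the target loss is any measurable map $\tilde L:\R^n\times\R^n\to[0,\infty[$. Ties go to the smallest index. This is SingBoost with least squares baselearners (\texttt{LS=TRUE}), the version analysed in \cite[Sec.~6]{WR}. In either kind of iteration,
\begin{equation}\label{energy}
\|r_k\|^2=\|r_{k-1}\|^2-\kappa(2-\kappa)\rho_k^2.
\end{equation}

\begin{Def}
SingBoost has \textbf{$L_2$-share} $\delta\in\,]0,1]$ if, for every $k$, exactly $\lfloor\delta k\rfloor$ of the first $k$ iterations are $L_2$-iterations and the others are singular.
\end{Def}

For $\delta=1-1/M$ with $M\ge2$, the singular iterations are $1,M+1,2M+1,\dots$, as in \cite{WR}. The value $\delta=1$ gives $L_2$-Boosting. For $\delta<1/2$, the target loss makes most of the decisions.

\subsection{Ranking and the Corr-min condition}

The hard ranking loss of a vector $z$ of scores is
\[
L^{hard}_n(Y,z)=\frac1{n(n-1)}\sum_{i\ne l}I\big((Y_i-Y_l)(z_i-z_l)<0\big),
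\]
see \cite{CLV}, and \cite{CA} for continuous responses. The Corr-min condition asks for a constant $a>0$ such that, for all $n$ and in all iterations, the selected column has at least $a$ times the maximal absolute correlation with the current remainder of the regression function.

\begin{ex}[\textbf{Failure of Corr-min}]
Let $n$ be even, let $g_1$ be the intercept column, let $g_2$ have equally many entries $1$ and $-1$, and let the regression function be $f=g_2$. Constant scores have hard ranking loss zero, so $j_1=1$, although $\ip f{g_1}=0$ and $\ip f{g_2}=1$. Thus Corr-min fails for every $M$. If $M=1$, the fit stays constant and $\|\hat f_m-f\|\ge1$ for all $m$. Some $L_2$-iterations are therefore indispensable.
\end{ex}

\subsection{Greedy approximation}

Without noise, (\ref{scheme}) is a weak greedy algorithm \cite{T00} whose weakness parameters are $1$ in $L_2$-iterations and $0$ otherwise. For $\kappa=1$ and one fixed element of a Hilbert space, its convergence is well understood \cite{LT01,T02,N26}. The square root of the local share of greedy steps already occurs in those conditions, see \cite[Sec.~5]{ST}. Here the dictionary changes with $n$, so we need a rate. The rates in \cite{T00,T23,ST} assume nonincreasing weakness parameters, and Spivak and Temlyakov \cite{ST} leave open how to dispense with this. The schedule of SingBoost is not monotone.

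With noise, rates for $L_2$-Boosting are known under sparsity and sparse eigenvalue conditions \cite{LSK}. Rates for the orthogonal and relaxed greedy algorithms are given in \cite{BCDD}. These results do not cover singular iterations.

\section{A pathwise bound for arbitrary singular iterations}\label{pathsec}

Write $Y=f+\epsilon$. Let $\Pi_J$ be the orthogonal projection onto the span of $f$ and the $g_j$, $j\in J$, and define
\[
\chi_m:=\max_{|J|\le m}\|\Pi_J\epsilon\|,\qquad
\alpha:=\frac{(2-\kappa)\sqrt\delta}{1+(3-\kappa)\sqrt\delta}.
\]
We have $\sqrt\delta/3\le\alpha\le\min(1/2,2\sqrt\delta)$, and $\alpha>1/4$ if $\delta\ge1/2$.

\begin{prop}[\textbf{Pathwise bound}]\label{path}
Let $f=\sum_j\beta_jg_j$ with $\|\beta\|_1\le B$ and $\|f\|\le F$, and let $\epsilon\in\R^n$ be arbitrary. Whichever columns are selected in the singular iterations, it holds for all $m\ge1$ that
\begin{equation}\label{patheq}
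\|\hat f_m-f\|\le\eta_m:=6F^{1-\alpha}\Big(\frac{B^2}{\kappa m}\Big)^{\alpha/2}+3\chi_m
\end{equation}
and
\begin{equation}\label{l1eq}
b_m:=B+\kappa\sum_{k\le m}|\rho_k|\le2B+7\sqrt m\,\eta_m.
\end{equation}
\end{prop}

\begin{rem}[\textbf{Method}]
The idea of following the error and the $l_1$-length of the path together is due to DeVore and Temlyakov \cite{DT}. For $\delta=1$ and $\epsilon=0$, Inequality (\ref{patheq}) reduces, up to the constant, to the bound of \cite[Thm.~2.2]{T23}. Our proof adds two ingredients. The inequality that Corr-min supplies in each step is replaced by one that holds on average. Moreover, we work with a shifted training error that obeys a noiseless recursion, so that the noise is paid for only once.
\end{rem}

\section{Asymptotic properties of SingBoost}\label{asysec}

Consider the model
\[
Y_i=f_n(X_i)+\epsilon_i=\sum_{j=1}^{p_n}\beta_{n,j}X_{i,j}+\epsilon_i,\qquad\|\beta_n\|_1\le B_n,\quad B_n\ge1.
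\]
The share $\delta_n$, the number $m_n$ of iterations and the target loss may depend on $n$, and we often drop this index. Put
\[
V:=\min\Big(1,\frac sn\ln\frac{ep}s\Big),\qquad s:=\min(m,p).
\]
The following two conditions delimit the window of admissible iteration numbers:
\begin{itemize}
\item[\textbf{(W1)}] $\sqrt{\delta_n}\,\ln(m_n/B_n^2)\to\infty$,
\item[\textbf{(W2)}] $V_n\to0$.
\end{itemize}
For $\delta_n\ge1/2$, and hence for every $M\ge2$, (W1) just says that $B_n^2=o(m_n)$. We always have $V\le m\ln(ep)/n$. If $p_n\ge n$, then (W2) is equivalent to $m_n\ln(ep_n/n)=o(n)$, because both force $m_n=o(n)$, and then $m_n\ln(n/m_n)=o(n)$. We call the errors $\sigma$-sub-Gaussian if $\E e^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for all $t$.

\subsection{Consistency for every target loss}

We begin with \textbf{random design}. Let $\E_0$ be the expectation with respect to a new observation $X_0$.

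\begin{thm}[\textbf{Estimation consistency of SingBoost}]\label{est}
Assume (W1) and
\begin{itemize}
\item[\textbf{(E1)}] $m_n\ln(ep_n)=o(n)$,
\item[\textbf{(E2)}] $\sup_n\E_0[f_n(X_0)^2]<\infty$,
\item[\textbf{(E3)}] the $X_i$ are i.i.d.\ with $\E[X_{i,j}^2]=1$ and $|X_{i,j}|\le K$ for a constant $K$,
\item[\textbf{(E4)}] the errors are independent of $X$ and i.i.d.\ from a fixed centered law with finite variance.
\end{itemize}
Then the following holds for arbitrary target losses.

\textbf{a)} $\E_0\big[\min\big(1,(\hat f_{m_n}(X_0)-f_n(X_0))^2\big)\big]=o_P(1)$.

\textbf{b)} If also $m_n\ln^2(m_n)\ln(ep_n)=\mathcal O(n)$, then
\[
\E_0\big[(\hat f_{m_n}(X_0)-f_n(X_0))^2\big]=o_P(1).
\]
For sub-Gaussian errors, this quantity is $\mathcal O_P\big((B_n^2/m_n)^{\alpha_n}+V_n\big)$.
\end{thm}

\begin{rem}
Besides Corr-min, \cite[Thm.~6.1]{WR} assumes bounded $B_n$, $\ln p_n=\mathcal O(n^{1-\xi})$ and more than $4/\xi$ error moments. The error terms in its proof grow like $2.5^m$, so that only logarithmically many iterations are covered. In that setting, part b) applies to every $m_n\to\infty$ with $m_n=\mathcal O(n^\xi/\ln^2n)$.
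\end{rem}

For a scoring function $h$ and two independent new observations, let
\[
R^{hard}(h):=P\big((Y_0-Y_0')(h(X_0)-h(X_0'))<0\big)+\tfrac12P\big(h(X_0)=h(X_0')\big).
\]
Ties are charged $1/2$ here, since constant scores would otherwise be optimal.

\begin{cor}[\textbf{Ranking consistency}]\label{rank}
Assume (W1) and (E1)--(E4), and let the error law have no atoms. Then $R^{hard}(\hat f_{m_n})-\inf_hR^{hard}(h)=o_P(1)$, where the infimum runs over all measurable $h$.
\end{cor}

We turn to \textbf{fixed design}.

\begin{thm}[\textbf{Prediction consistency of SingBoost}]\label{pred}
Assume
\begin{itemize}
\item[\textbf{(P1)}] $\|X_{\cdot,j}\|=1$ for all $j$, and $\|X\beta_n\|\le F$ for a constant $F$,
\item[\textbf{(P2)}] the errors are i.i.d.\ from a fixed centered law with finite variance.
\end{itemize}
If (W1) and (W2) hold, then $\E\|X(\hat\beta^{(m_n)}-\beta_n)\|^2\to0$ for arbitrary target losses. For $\sigma$-sub-Gaussian errors, it holds for all $n,m,\delta$ that
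\begin{equation}\label{rate}
\E\|X(\hat\beta^{(m)}-\beta)\|^2\le72F^{2-2\alpha}\Big(\frac{B^2}{\kappa m}\Big)^\alpha+144\,\sigma^2V.
\end{equation}
\end{thm}

A complexity penalty of the kind used in \cite{BCDD} finds the window without knowledge of $B$.

\begin{cor}[\textbf{Data-driven stopping}]\label{stop}
Assume (P1), (P2), $\sigma$-sub-Gaussian errors with $\sigma>0$, and $B^2\ln(ep)\le n$. Let $\hat m$ minimize $\|r_m\|^2+16\sigma^2m\ln(ep)/n$ over $m\ge1$. Then
\[
\E\|X(\hat\beta^{(\hat m)}-\beta)\|^2\le C(\kappa,\sigma,F)\Big(\frac{B^2\ln(ep)}n\Big)^{\alpha/(1+\alpha)}.
\]
\end{cor}

\begin{rem}[\textbf{A missing condition}]
As printed, \cite[Thm.~6.4]{WR} admits any $\|\beta_n\|_1$ and any $m_n\to\infty$ that are both $o(\sqrt{n/\ln p_n})$. This is not sufficient, even for the squared target loss. Take $p=n$ orthonormal columns and $N=\lfloor n^{3/4}\rfloor$ nonzero coefficients, all equal to $N^{-1/2}$. Then $\|\beta_n\|_1\le n^{3/8}$, but the squared error is at least $1-m_n/N\to1$. Condition (W1) supplies the missing link between $m_n$ and $B_n$. The sparsity assumption can be kept: for $M\ge2$ and $B_n^2\ln(ep_n)=o(n)$, the window is nonempty and the estimator of Corollary \ref{stop} is consistent.
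\end{rem}

\subsection{The conditions are necessary}

Let the errors be i.i.d.\ $\mathcal N(0,\sigma^2)$ with fixed $\sigma>0$. Given $n,p,m,B,\delta$, define the worst-case risk
\[
\mathcal R(\tilde L):=\sup\Big\{\E\|X(\hat\beta^{(m)}-\beta)\|^2\ \Big|\ \|X_{\cdot,j}\|=1\ \forall j,\ \|\beta\|_1\le B,\ \|X\beta\|\le1\Big\},
\]
where the supremum runs over $X\in\R^{n\times p}$ and $\beta\in\R^p$. Uniform prediction consistency means that this risk tends to zero.

\begin{thm}[\textbf{Exact conditions for consistency}]\label{exact}
Let $p\ge n\ge4$, $m\ge2$, $B\ge1$ and $U:=\min(1,B^2/m)$. There are $c,C>0$, depending only on $\kappa$ and $\sigma$, with the following properties.

\textbf{a)} If $\delta\ge1/2$, then every target loss satisfies
\[
c\,(U+V)\le\mathcal R(\tilde L)\le C\,(U^{1/4}+V).
\]
Hence, for any $M\ge2$ and any given sequence of target losses,
\[
\mathcal R(\tilde L_n)\to0\iff B_n^2=o(m_n)\ \text{ and }\ m_n\ln(ep_n/n)=o(n).
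\]

\textbf{b)} For every $\delta\in\,]0,1]$,
\[
c\,\big(U^{400\sqrt\delta/\kappa}+V\big)\le\sup_{\tilde L}\mathcal R(\tilde L)\le C\,\big(U^{\sqrt\delta/3}+V\big).
\]
Hence $\mathcal R(\tilde L_n)\to0$ for all sequences of target losses if and only if (W1) and (W2) hold.
\end{thm}

\begin{rem}[\textbf{How many $L_2$-iterations are needed?}]
Put $n^*:=n/\ln(ep_n/n)$. A sequence $m_n$ with (W1) and (W2) exists if and only if $\sqrt{\delta_n}\ln(n^*/B_n^2)\to\infty$, in which case one can take $m_n=\lceil B_n\sqrt{n^*}\rceil$. For bounded $B_n$ and $n\le p_n\le\exp(n^{1-\xi})$ with fixed $\xi\in\,]0,1[$, the criterion becomes
\[
\delta_n\ln^2n\to\infty.
\]
\end{rem}

\begin{rem}
For the lower bound in b), the singular iterations spread the residual over more and more coordinates by slow rotations. Such rotations go back to the noiseless counterexamples of Livshits and Temlyakov \cite{LT01,LT03}. We arrange them on a forest, so that an $L_2$-iteration can disturb only two subtrees. The argument then needs no information on which column is selected in the presence of noise.
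\end{rem}

\section{Outlook}

The conditions for consistency are exact, but we do not claim that the exponent $\alpha$ is optimal beyond its order $\sqrt\delta$. For $\delta=\kappa=1$ and no noise, the sharp exponent is about $0.365$ \cite{KS}, whereas $\alpha=1/3$. Necessity has been proved for fixed design only, and we do not know whether the factor $\ln^2(m_n)$ in Theorem \ref{est}\,b) is needed. Finally, the loss in the proof of Theorem \ref{exact}\,b) is tailored to the design. A particular loss, such as $L_n^{hard}$, might tolerate a smaller share $\delta_n$.

\section{Conclusion}

The consistency of SingBoost with $M\ge2$ requires no assumption on the target loss or on the columns that it selects. The algorithm is uniformly prediction consistent for exactly the same iteration numbers as $L_2$-Boosting, and it is consistent for the ranking problem for which it was introduced. The $L_2$-iterations may even be thinned out to a vanishing share, down to the limit set by (W1).

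\section{Technical proofs}\label{proofs}

\subsection{The pathwise bound}

\begin{proof}[Proof of Proposition \ref{path}]
\textbf{Step 1: a shifted training error.} Fix $m$ and write $\chi=\chi_m$. For $0\le k\le m$, the vector $h_k:=f-\hat f_k$ satisfies $r_k=h_k+\epsilon$ and $|\ip\epsilon{h_k}|\le\chi\|h_k\|$. Therefore
\[
v_k^2:=\|r_k\|^2-\|\epsilon\|^2+\chi^2=\|h_k\|^2+2\ip\epsilon{h_k}+\chi^2
\]
lies between $(\|h_k\|-\chi)^2$ and $(\|h_k\|+\chi)^2$. Take $v_k\ge0$ and put $w_k:=(v_k-\chi)_+$. Both sequences are nonincreasing by (\ref{energy}), and
\begin{equation}\label{sandwich}
w_k\le\|h_k\|\le w_k+2\chi.
\end{equation}
The vector $h_k$ is a combination of the $g_j$ whose coefficients have $l_1$-norm at most $b_k$. If $w_k>0$, it follows that
\begin{equation}\label{corr}
b_k\max_j|\ip{r_k}{g_j}|\ge\ip{r_k}{h_k}=\frac{v_k^2-\chi^2+\|h_k\|^2}2\ge\frac{v_k^2-\chi^2+w_k^2}2=v_kw_k.
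\end{equation}
We claim that
\begin{equation}\label{claim}
w_l\le6F^{1-\alpha}\big(B^2/(\kappa l)\big)^{\alpha/2}+\chi\qquad(1\le l\le m).
\end{equation}
Together with (\ref{sandwich}), this gives (\ref{patheq}). To prove it, we may assume $w_l>\chi$. Then $w_0,\dots,w_l$ are positive, $v_0\le2w_0$, and $w_0\le\|f\|\le\min(F,B)$.

\textbf{Step 2: averaging over the schedule.} For $1\le k\le l$, put
\[
x_k:=\frac{v_{k-1}w_{k-1}}{b_{k-1}^2},\qquad y_k:=\frac{|\rho_k|\,b_{k-1}}{v_{k-1}w_{k-1}},
\]
and let $I_k$ be $1$ in $L_2$-iterations and $0$ otherwise. The $x_k$ are nonincreasing with $x_1\le2$, and (\ref{corr}) gives $y_k\ge I_k$. By (\ref{energy}),
\[
w_{k-1}-w_k=v_{k-1}-v_k\ge\frac{\kappa(2-\kappa)\rho_k^2}{2v_{k-1}}=\frac{\kappa(2-\kappa)}2\,x_ky_k^2\,w_{k-1}.
\]
Also $b_k=b_{k-1}(1+\kappa x_ky_k)$. Consequently,
\begin{equation}\label{rec}
w_k^2\le w_{k-1}^2e^{-\kappa(2-\kappa)x_ky_k^2},\qquad b_k\le b_{k-1}e^{\kappa x_ky_k}.
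\end{equation}
Let $\tau:=2\sqrt\delta/(1+\sqrt\delta)\le1$ and $q:=(2-\kappa)\tau$, so that $\alpha=q/(2+q)$. Since $\tau^2/4=\delta(1-\tau/2)^2$, we have
\[
y_k^2-\tau y_k=(y_k-\tau/2)^2-\tau^2/4\ge(1-\tau/2)^2(I_k-\delta).
\]
The partial sums of $I_k-\delta$ equal $\lfloor\delta k\rfloor-\delta k\ge-1$. Summation by parts thus gives $\sum_{k\le l}x_k(I_k-\delta)\ge-x_1\ge-2$. Now (\ref{rec}) implies
\begin{equation}\label{first}
w_l^2b_l^q\le w_0^2B^q\exp\Big(-\kappa(2-\kappa)\sum_{k\le l}x_k(y_k^2-\tau y_k)\Big)\le e^2F^2B^q.
\end{equation}

\textbf{Step 3: elimination of $b_l$.} The numbers $z_k:=w_k^2/b_k^2$ are nonincreasing, with $z_0\le1$ and $z_{k-1}\le x_k$. In an $L_2$-iteration, (\ref{rec}) gives $z_k\le z_{k-1}e^{-\kappa z_{k-1}}$ and hence $1/z_k\ge1/z_{k-1}+\kappa$. Thus $1/z_l\ge1+\kappa\lfloor\delta l\rfloor\ge\kappa\delta l$. With (\ref{first}),
\[
w_l^{2+q}=w_l^2b_l^q\,z_l^{q/2}\le e^2F^2\big(B^2/(\kappa\delta l)\big)^{q/2}.
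\]
We take the $(2+q)$-th root. Since $e\,\delta^{-\alpha/2}\le e\,\delta^{-\sqrt\delta}\le e^{1+2/e}<6$, this proves (\ref{claim}).

\textbf{Step 4: the length of the path.} By (\ref{claim}) and $\alpha\le1/2$, we have $v_l\le w_l+\chi\le(m/l)^{1/4}\eta_m$ for $1\le l\le m$. The Cauchy--Schwarz inequality and (\ref{energy}) give
\[
\kappa\sum_{l<k\le\min(2l,m)}|\rho_k|\le\sqrt l\,v_l\le(lm)^{1/4}\eta_m.
\]
The sum of these bounds over $l=1,2,4,\dots$ with $l<m$ is at most $(1-2^{-1/4})^{-1}\sqrt m\,\eta_m\le6.3\sqrt m\,\eta_m$. Finally, $\kappa|\rho_1|\le v_0\le B+\chi\le B+\eta_m/3$. This yields (\ref{l1eq}).
\end{proof}

\subsection{Fixed design}

\begin{lem}\label{noise}
Let $X$ and $f$ be fixed. For independent $\sigma$-sub-Gaussian errors,
\begin{equation}\label{mgf}
\E\exp\Big(\frac{n\chi_m^2}{4\sigma^2}\Big)\le\binom ps e^s\qquad\text{and}\qquad\E\chi_m^2\le8\sigma^2V.
\end{equation}
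Under (P2) and (W2), $\E\chi_m^2\to0$ uniformly in $X$ and $f$.
\end{lem}

\begin{proof}
Let $|J|=s$, and let $G$ be a standard Gaussian vector independent of $\epsilon$. Writing $|\cdot|$ for the Euclidean norm, we have
\[
\E e^{|\Pi_J\epsilon|^2/(4\sigma^2)}=\E e^{(\Pi_JG)^T\epsilon/(\sqrt2\sigma)}\le\E e^{|\Pi_JG|^2/4}\le2^{(s+1)/2}\le e^s.
\]
Summing over $J$ gives the first bound. The second follows from Jensen's inequality, $\binom ps\le(ep/s)^s$ and $\E\chi_m^2\le\E\|\epsilon\|^2\le\sigma^2$.

Under (P2), split $\epsilon_i$ into the centered versions of $\epsilon_iI(|\epsilon_i|\le T)$ and $\epsilon_iI(|\epsilon_i|>T)$. The first is $T$-sub-Gaussian by Hoeffding's lemma. As a function of $\epsilon$, $\chi_m$ is a seminorm bounded by $\|\epsilon\|$. Hence $\E\chi_m^2\le16T^2V+2\E[\epsilon_1^2I(|\epsilon_1|>T)]$. Let $n\to\infty$ and then $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pred}]
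Square (\ref{patheq}) and apply Lemma \ref{noise}. Under (W1), $(B^2/m)^\alpha\to0$ because $\alpha\ge\sqrt\delta/3$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{stop}]
Let $\lambda_k:=8\sigma^2k\ln(ep)/n$ and $Z:=\sup_{k\ge1}(\chi_k^2-\lambda_k)_+$. By (\ref{mgf}) and $t_+\le e^t$,
\[
\E Z\le\frac{4\sigma^2}n\sum_{k\ge1}(ep)^k(ep)^{-2k}\le\frac{4\sigma^2}n.
\]
For every $k$ we have $\frac12\|h_k\|^2-2\chi_k^2\le\|r_k\|^2-\|\epsilon\|^2\le2\|h_k\|^2+\chi_k^2$. Since $\hat m$ minimizes $\|r_k\|^2+2\lambda_k$, it follows that $\|h_{\hat m}\|^2\le4\|h_m\|^2+6\lambda_m+6Z$ for every $m$. Now use (\ref{rate}) with $m=\lceil B^2(B^2\ln(ep)/n)^{-1/(1+\alpha)}\rceil$.
\end{proof}

\subsection{Random design}

Comparisons of empirical and population norms of the following kind are known, see for example \cite{BMN}. We prove the version that we need by Maurey's sampling argument, used as in \cite{SFBL}.

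\begin{lem}\label{transfer}
Assume (E3) and let $m\ge2$. There is an absolute constant $C$ such that, with probability at least $1-1/m$, all $u\in\R^p$ satisfy
\[
\E_0[(X_0u)^2]\le96\|Xu\|^2+CK^2\|u\|_1^2\Big(\frac1m+\frac{\ln^2(2m)\ln(2p)}n\Big).
\]
\end{lem}

\begin{proof}
We only use that the rows are i.i.d.\ and bounded, so we may rescale to $K=1$ and $\|u\|_1=1$. Let $P$ and $P_n$ be the true and the empirical law of the rows. For $1\le i\le i_0:=\lceil\log_4m\rceil$, put $t_i:=2^{-i}$ and $N_i:=\lceil18t_i^{-2}\ln(2m)\rceil$. Let $\mathcal H_i$ be the set of averages of $N_i$ functions of the form $x\mapsto\pm x_j$, so that $|\mathcal H_i|\le(2p)^{N_i}$.

By Chernoff's bound, the event $P_n(A)\le P(A)/2$ has probability at most $e^{-nP(A)/8}$. Hence, outside an event of probability at most $\sum_i(2p)^{N_i}(2p)^{-2N_i}\le1/m$,
\begin{equation}\label{chern}
P(|h'|>2t_i/3)\le2P_n(|h'|>2t_i/3)+16N_i\ln(2p)/n\qquad\forall i\ \forall h'\in\mathcal H_i.
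\end{equation}
Let $h(x):=xu$. Generate $h'\in\mathcal H_i$ by $N_i$ independent draws, taking $\operatorname{sign}(u_j)x_j$ with probability $|u_j|$. For each $x\in[-1,1]^p$, Hoeffding's inequality shows that $|h'(x)-h(x)|>t_i/3$ has probability at most $1/m$. Averaging (\ref{chern}) over $h'$ therefore gives
\[
P(|h|>t_i)\le2P_n(|h|>t_i/3)+3/m+16N_i\ln(2p)/n.
\]
Multiply by $4t_i^2$ and sum over $i$. The assertion follows from the pointwise bounds
\[
h^2\le\frac1m+\sum_i4t_i^2I(|h|>t_i),\qquad\sum_i4t_i^2I(|h|>t_i/3)\le48h^2,
\]
together with $\sum_it_i^2\le1/3$, $t_i^2N_i\le20\ln(2m)$ and $i_0\le2\ln(2m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{est}]
By (E1), (E3) and Hoeffding's inequality, $1/2\le\|X_{\cdot,j}\|\le K$ holds for all $j$ with probability tending to one. Apply Proposition \ref{path} with $KB$ in place of $B$ and with $F=\max(1,\|f\|)$, which is $\mathcal O_P(1)$ by (E2). Condition (W1) and Lemma \ref{noise}, used conditionally on $X$, give $\eta_m=o_P(1)$. Since (W1) implies $B^2=o(m)$, the vector $u:=\hat\beta^{(m)}-\beta$ satisfies, with probability tending to one,
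\begin{equation}\label{ubound}
\|Xu\|\le\eta_m=o_P(1),\qquad\|u\|_1\le4KB+14\sqrt m\,\eta_m=o_P(\sqrt m).
\end{equation}

a) The function $\Phi(t):=\min(1,t^2)$ is $2$-Lipschitz. By symmetrization and contraction \cite[Lem.~6.3, Thm.~4.12]{LeT}, with independent random signs $\zeta_i$,
\begin{align*}
\E\sup_{\|u'\|_1\le\sqrt m}\Big|\E_0\Phi(X_0u')-\frac1n\sum_i\Phi(X_iu')\Big|
&\le8\sqrt m\;\E\max_j\Big|\frac1n\sum_i\zeta_iX_{i,j}\Big|\\
&\le8K\sqrt{2m\ln(2p)/n}\to0.
\end{align*}
Combine this with (\ref{ubound}) and $\Phi(t)\le t^2$.

b) Since $m\to\infty$, Lemma \ref{transfer} and (\ref{ubound}) give $\E_0[(X_0u)^2]=\mathcal O_P(\eta_m^2+B^2/m)=o_P(1)$. The rate follows from (\ref{mgf}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{rank}]
Condition on the sample and on $X_0,X_0'$, and put $d:=f(X_0)-f(X_0')$. The variable $Z:=\epsilon_0-\epsilon_0'$ is symmetric and has no atoms. If $d=0$, every decision costs $1/2$. Otherwise, ordering the pair as $f$ does costs $P(Z>|d|)\le1/2$, a tie costs $1/2$, and the opposite order costs $1-P(Z>|d|)$. Thus $f$ is optimal, and the conditional excess risk of $\hat f_m$ is at most $P(|Z|\le|d|)$. It vanishes unless $|d|\le|h_m(X_0)|+|h_m(X_0')|$, where $h_m=f-\hat f_m$. For $0<t<1$, the excess risk is therefore at most
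\[
P(|Z|\le2t)+2t^{-2}\E_0\big[\min(1,h_m(X_0)^2)\big].
\]
Apply Theorem \ref{est}\,a) and let $t\to0$.
\end{proof}

\subsection{Lower bounds}

We work in the setting of Theorem \ref{exact}. Constants $c>0$ depend only on $\kappa$ and $\sigma$. A design with fewer than $p$ columns is completed by repeating columns.

\begin{lem}\label{window}
If $\delta\ge1/2$, then $\mathcal R(\tilde L)\ge c(U+V)$ for every $\tilde L$.
\end{lem}

\begin{proof}
\textbf{Stopping too late.} Let $\beta=0$ and
\[
l:=\min(m,\lfloor n/2\rfloor)\ge2,\qquad d:=\min\big(\lfloor n/(2l)\rfloor,\lfloor\log_2(p/l)\rfloor\big)\ge1.
\]
If $d=\lfloor n/(2l)\rfloor$, then $ld/n\ge1/4$. Otherwise $l\le n/4$, so that $l=m$ and $3d\ge\ln(ep/m)$. In both cases $ld/n\ge V/4$.

Choose $2l$ disjoint blocks of $d$ rows. As columns take, up to sign, all vectors with entries $\pm\sqrt{n/d}$ on one block and zero elsewhere. There are $l2^d\le p$ of them. Call a block large if $|\epsilon_i|\ge\sigma/2$ for at least half of its rows. A large block has a column $g$ with $\ip\epsilon g^2\ge\sigma^2d/(16n)$.

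Since $P(|\epsilon_i|\ge\sigma/2)>1/2$, the blocks are independently large with probability at least $1/2$. With probability at least $1/2$, there are thus at least $l$ large blocks. On this event, some large block is still untouched before each of the first $l$ iterations. At least $\lfloor l/2\rfloor\ge l/3$ of these are $L_2$-iterations. By (\ref{energy}), the nonnegative quantity $\Delta:=\|\epsilon\|^2-\|r_m\|^2$ satisfies
\[
\E\Delta\ge\frac12\cdot\frac l3\cdot\frac{\kappa\sigma^2d}{16n}\ge\frac{\kappa\sigma^2V}{384}.
\]
On the other hand, $\Delta\le2\ip\epsilon{\hat f_m}\le2\chi_m\|\hat f_m\|$. By Cauchy--Schwarz and (\ref{mgf}),
\[
\E\|\hat f_m\|^2\ge(\E\Delta)^2/(32\sigma^2V)\ge cV.
\]

\textbf{Stopping too early.} If $2m>n$, then $V\ge1/2\ge U/2$ and we are done. Otherwise take $2m$ orthonormal columns, each with coefficient $\sqrt{U/(4m)}$. Then $\|\beta\|_1=\sqrt{Um}\le B$ and $\|f\|^2=U/2$. At least $m$ of these directions are never selected, so $\|\hat f_m-f\|^2\ge U/4$.
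\end{proof}

The next lemma allows us to prescribe the singular iterations directly.

\begin{lem}\label{realize}
Fix $X$, $\beta$, $m$ and a rule that selects the columns of the singular iterations as measurable functions of $Y$. Let $\phi_0,\dots,\phi_m$ be the resulting fits. Then there is a target loss for which $\hat f_m=\phi_m$ almost surely.
\end{lem}

\begin{proof}
Let $\kappa<1$. Each map $r\mapsto r-\kappa\ip rgg$ with $\|g\|=1$ is invertible. After any fixed sequence of columns, every correlation is therefore a nonzero linear functional of $Y$. So, almost surely, every possible step strictly decreases the residual norm. Put $\tilde L(Y,z):=\min\{k\mid z=\phi_k(Y)\}$, with $\min\emptyset:=m+1$. The candidates after $\phi_{k-1}$ include $\phi_k$ but none of $\phi_0,\dots,\phi_{k-1}$. Hence $\phi_k$ is selected.

Let $\kappa=1$. If an $L_2$-iteration has $\rho_k=0$, then all correlations vanish and no later step changes the fit. We thus only consider the iterations before the first such one. Divide the singular ones into maximal runs of consecutive iterations, and let $Z_i$ be the set of fits that the rule produces in the $i$-th run. The residual norm decreases strictly between runs, so the $Z_i$ are disjoint. Put
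\[
\tilde L(Y,z):=i+\frac{\|Y-z\|}{1+\|Y-z\|}\quad\text{for }z\in Z_i,\qquad\tilde L(Y,z):=m+1\quad\text{elsewhere}.
\]
Suppose that SingBoost enters run $i$ with the same fit as the rule. No candidate during this run lies in an earlier $Z_{i'}$. If the current fit is $\phi_k$ and $k+1$ belongs to the run, then $\phi_{k+1}$ is a candidate. By (\ref{energy}), fits of the rule with equal residual norm coincide, so the selected fit is $\phi_{k'}$ for some $k'\ge k+1$ in the run. Once the last fit of the run is reached, it is kept, because repeating the last column is a zero step. Hence SingBoost also leaves the run with the same fit as the rule.
\end{proof}

\begin{lem}\label{forest}
If $B^2\le m$ and $\sqrt\delta\le\kappa/96$, then $\sup_{\tilde L}\mathcal R(\tilde L)+V\ge c\,U^{400\sqrt\delta/\kappa}$.
\end{lem}

\begin{proof}
Put $\Lambda:=\lceil\delta^{-1/2}\rceil\ge96/\kappa$ and $\theta:=12\delta\Lambda\le24\sqrt\delta\le1/4$.

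\textbf{Step 1: a slow rotation.} Let $\psi:=\pi/(2\Lambda)$. Since $\tan\psi\le2/\Lambda\le\kappa/2$, there is $\varphi\in\,]0,\pi/4]$ with
\[
\frac{\kappa\sin\varphi\cos\varphi}{1-\kappa\sin^2\varphi}=\tan\psi,
\]
and it satisfies $\sin^2\varphi\le8/(\kappa\Lambda)^2$. Let $a$ be a unit vector in an oriented plane, and let $a^\perp$ be its rotation by $\pi/2$. A step with the column $g=\sin\varphi\,a-\cos\varphi\,a^\perp$ maps the residual $a$ to
\[
(1-\kappa\sin^2\varphi)\,a+\kappa\sin\varphi\cos\varphi\,a^\perp.
\]
This rotates $a$ by $\psi$ and multiplies its squared length by $1-\kappa(2-\kappa)\sin^2\varphi\ge1-16/(\kappa\Lambda^2)$. For orthonormal $a,a'$, we thus find $\Lambda$ unit columns in their span whose successive steps map $a$ to $\gamma a'$. Here $\gamma\in\,]0,1]$ depends only on $\kappa$ and $\Lambda$, and
\[
\gamma^2\ge1-16/(\kappa\Lambda)\ge1-16\sqrt\delta/\kappa.
\]

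\textbf{Step 2: rounds.} Let $N_0:=\lfloor B^2\rfloor$ and $N_{d+1}:=\lceil2(1-\theta)N_d\rceil$, so that $\frac32N_d\le N_{d+1}\le2N_d$. Divide the iterations into consecutive rounds $d=0,1,\dots$, where round $d$ ends with its $(\Lambda N_d)$-th singular iteration. Up to the end of round $d$, there are at most $3\Lambda N_d$ singular iterations and hence at most $6\Lambda N_d$ iterations in total. Therefore
\begin{equation}\label{few}
\text{round $d$ contains at most $6\delta\Lambda N_d=\theta N_d/2$ $L_2$-iterations.}
\end{equation}
Let $D$ be the round containing iteration $m$, and put $Q:=(\gamma^2(1-\theta))^D\le1$. If $D\ge1$, then $m\ge\Lambda N_{D-1}\ge\Lambda N_D/2$, which gives
\begin{equation}\label{size}
\Lambda N_02^D\le\Lambda N_D(1-\theta)^{-D}\le2m/Q
\end{equation}
and $(3/2)^DB^2\le2N_D\le m$. Thus $D\le\frac52\ln(1/U)$, which also holds if $D=0$. Using $1-t\ge e^{-2t}$ on $[0,1/2]$, we get
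\[
Q\ge\exp(-80\sqrt\delta D/\kappa)\ge U^{200\sqrt\delta/\kappa}.
\]
If $Q^2<(64\sigma^2+2)m/n$, the lemma follows from $V\ge\min(1,m/n)$. We may therefore assume
\begin{equation}\label{large}
Q^2\ge(64\sigma^2+2)\,m/n,
\end{equation}
which implies $2m/Q\le n$.

\textbf{Step 3: the design.} Take $N_0$ complete binary trees of depth $D$. Assign orthonormal vectors $e_w$ to their nodes, and let $e_*$ be a further unit vector orthogonal to all of them. The columns are
\begin{itemize}
\item $e_*$ and the vectors $e_w$ of the roots,
\item for each inner node $w$ with children $w0$ and $w1$, the $\Lambda$ columns of Step 1 for $a=e_w$ and $a'=(e_{w0}+e_{w1})/\sqrt2$.
\end{itemize}
Both the dimension and the number of columns are at most $2m/Q\le n$. For $D\ge1$ this follows from (\ref{size}), and for $D=0$ both equal $N_0+1\le2m$. Let
\[
f:=N_0^{-1/2}\sum_{w\text{ root}}e_w,
\]
so that $\|f\|=1$ and $\|\beta\|_1=\sqrt{N_0}\le B$.

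Let $S_w$ be the span of the vectors in the subtree with root $w$, and let $P_w$ be the orthogonal projection onto $S_w$. For an inner node, let $T_w$ be the composition of its $\Lambda$ steps. This is a linear contraction, and it commutes with $P_w$ because the columns of $w$ lie in $S_w$. Define $A_w:=I$ for roots and $A_{w0}=A_{w1}:=T_wA_w$. These contractions are deterministic. Induction on the depth $d$ of $w$ shows that
\begin{equation}\label{signal}
P_wA_wf=(\gamma/\sqrt2)^dN_0^{-1/2}e_w.
\end{equation}

\textbf{Step 4: the rule.} In round $d$, exactly $N_d$ nodes of depth $d$ are active, starting with all roots in round $0$. For $d<D$, the singular iterations of round $d$ perform the $\Lambda$ steps of each active node, one node after the other in a fixed order. In round $D$ they use $e_*$.

Call an active node $w$ disturbed if an $L_2$-iteration of its round uses a column that is not orthogonal to $S_w$. Each column is orthogonal to all but at most two of the spaces $S_w$ of a given depth. By (\ref{few}), at least $(1-\theta)N_d$ active nodes are undisturbed. For $d<D$, these have at least $N_{d+1}$ children, and the first $N_{d+1}$ of those become active in round $d+1$.

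At the start of each round, the current residual $r$ satisfies
\begin{equation}\label{inv}
P_wr=P_wA_wY\qquad\text{for all active }w.
\end{equation}
This is clear in round $0$. If an active inner node $w$ is undisturbed, then all steps of its round, other than its own $\Lambda$ singular steps, use columns orthogonal to $S_w$. At the end of the round, we thus have $P_wr=T_wP_wA_wY=P_wT_wA_wY$. Since $S_{w0},S_{w1}\subset S_w$, this gives (\ref{inv}) for the children of $w$.

\textbf{Step 5: the error.} By (\ref{inv}) and (\ref{few}) for round $D$, at least $N_D/2$ leaves satisfy $\ip{r_m}{e_w}=\ip{A_wY}{e_w}$. For each of them, (\ref{signal}) and $f-\hat f_m=r_m-\epsilon$ give
\[
\ip{f-\hat f_m}{e_w}=\mu+\xi_w,\qquad\mu:=(\gamma/\sqrt2)^DN_0^{-1/2},\qquad\xi_w:=\ip{(A_w-I)\epsilon}{e_w}.
\]
We have $N_D\mu^2\ge Q$ and $(\mu+\xi_w)^2\ge\mu^2/2-\xi_w^2$. The set of these leaves is random, so we subtract the noise terms of all leaves:
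\[
\|f-\hat f_m\|^2\ge\frac Q4-\sum_{w\text{ leaf}}\xi_w^2.
\]
Since $A_w$ is a deterministic contraction, $\E\xi_w^2\le4\sigma^2/n$. There are at most $2m/Q$ leaves, so (\ref{large}) yields
\[
\E\|f-\hat f_m\|^2\ge\frac Q4-\frac{8\sigma^2m}{nQ}\ge\frac Q8\ge\frac18\,U^{400\sqrt\delta/\kappa}.
\]
By Lemma \ref{realize}, some target loss has the same risk.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
For $B^2\le m$, the upper bounds follow from (\ref{rate}) and the lower bounds for $\alpha$ in Section \ref{pathsec}. For $B^2>m$ we have $U=1$, and they follow from $\|\hat f_m-f\|\le\|r_m\|+\|\epsilon\|\le1+2\|\epsilon\|$.

The lower bound in a) is Lemma \ref{window}. With the squared target loss, SingBoost coincides with $L_2$-Boosting for every $\delta$, by (\ref{energy}). Lemma \ref{window} for share $1$ therefore gives $\sup_{\tilde L}\mathcal R(\tilde L)\ge c(U+V)$. This proves the lower bound in b) if $U=1$ or $\sqrt\delta>\kappa/96$, since then $U^{400\sqrt\delta/\kappa}\le U$. In the remaining case, combine it with Lemma \ref{forest}.

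Finally, for each constant $a>0$, we have $U_n^{a\sqrt{\delta_n}}\to0$ if and only if (W1) holds. This gives both equivalences.
\end{proof}

\end{document}
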